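# The Exact Malicious Noise Threshold of Boosting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Servedio's smooth boosting algorithm learns linear threshold functions of margin $\xi$ to error $O(\eta/\xi)$ under malicious noise of rate $\eta$. We ask exactly where this approach stops, and what it costs to go further. In the setting of the Winnow algorithm we show that the best error a booster can achieve is exactly $\frac12\min\{1,\frac{\eta}{(1-\eta)\xi}\}$. A constant number of calls to the weak learner comes arbitrarily close to this value, while any fixed improvement on $n$ attributes takes $\Omega(n)$ calls. We also find the exact value, for every $t$, when weak hypotheses may read $t$ attributes.

The first thresholds persist outside of boosting. For statistical query algorithms with arbitrary hypotheses, the cost of learning jumps at the first threshold from $n$ to at least $n^2$, and to exactly $n^3$ when $1/\xi$ is an odd integer. As $\xi\to0$, cubic cost improves the noise tolerance by a factor of $3\sqrt3/2$, and no subquartic cost gives more. Finally, when $1/\xi$ is an integer, passing the first threshold in nearly linear time would yield a nearly linear time algorithm for the light bulb problem.

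## 1 Introduction

In Valiant's malicious noise model [21], each example is replaced with probability $\eta$ by one of an adversary's choosing. Servedio [19] combined his `SmoothBoost` algorithm with a simple weak learner to learn linear threshold functions of normalized margin $\xi$ to accuracy $\epsilon$ at noise rate $\epsilon\xi/32$. He also used the bound of Kearns and Li [17] to show that no booster can be much smoother. This accounts for the factor $\epsilon$ in the noise rate.

The factor $\xi$ has no such explanation, since an algorithm with unlimited time tolerates noise rate $\Omega(\epsilon)$ at every margin. Is there a definite noise rate at which boosting stops working? If so, does the learning problem itself become harder at that rate?

We answer both questions for the $p=\infty$ member of Servedio's family of algorithms. Here examples lie in $[-1,1]^n$ and the target has weights of 1-norm at most 1. This is the setting of Winnow. It is also the usual setting of boosting, with the $n$ attributes as base classifiers.

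### 1.1 The Noise Threshold of Boosting

The following example contains the main idea. Suppose that the target is the majority of nine unknown Boolean attributes, so $\xi=1/9$. In every clean example a random five of the nine agree with the label. The adversary supplies 10% of the examples, and in each of them all nine disagree with the label. All other attributes are coin flips.

A relevant attribute now agrees with the label with probability $\frac9{10}\cdot\frac59=\frac12$, so the weak learner cannot tell it from an irrelevant one. In fact any two relevant attributes are independent of each other and of the label. At any noise rate below 10%, single attributes suffice to obtain an advantage. At 10%, nothing is visible until we look at triples.

To state the general result, write $\rho=\eta/(1-\eta)$ and define

$$\xi_t=\max_\varphi\ \min_{s\in[\xi,1]}\varphi(s),\qquad e_t=\frac12\min\Big\{1,\frac{\rho}{\xi_t}\Big\}.\tag{1}$$

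The maximum is over odd polynomials $\varphi$ of degree at most $t$ with $|\varphi|\le1$ on $[-1,1]$. In particular $\xi_1=\xi$.

In Sections 2 and 3 we give a booster which comes arbitrarily close to error $e_t$, using weak hypotheses that read $t$ attributes. Its number of stages is independent of $n$. In Section 4 we show that no booster with $o(n)$ stages improves on $e_t$ by a fixed amount. This holds even with unlimited data, an arbitrary rule for combining hypotheses, and a weak learner which always returns the best hypothesis in its class.

For Boolean attributes these results say exactly how much noise tolerance is gained by boosting deeper decision trees. The gain from depth $t$ is $\xi_t/\xi=\Theta(\min\{t,1/\xi\})$, and an even depth is no better than the odd depth below it.

### 1.2 The Threshold for Other Algorithms

In Section 5 we turn to algorithms which need not use boosting. Let the *cost* of a statistical query algorithm be $Q/\tau^2$, where $Q$ is the number of queries and $\tau$ is their tolerance. For fixed $\xi$ and $\eta$ and large $n$, we obtain the following picture.

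| Cost $O(n^c)$ | Best achievable error |
|---|---|
| $1\le c<2$ | $e_1$, for every $\xi$ |
| $2\le c<3$ | $e_1$ if $1/\xi$ is an odd integer, and always between $(1-2\xi)e_1$ and $e_1$ |
| $3\le c<4$ | between $(1-o(1))e_3$ and $e_3$, as $\xi\to0$ |

We also give a reduction from the light bulb problem [22] which applies to all algorithms.

Earlier work on the factor $\xi$ has mostly concerned the Euclidean norm. There Long and Servedio [18] gained a factor $\sqrt{\log(1/\xi)}$ in polynomial time, and Birnbaum and Shalev-Shwartz [2] used polynomials to trade time for accuracy. Daniely, Linial and Shalev-Shwartz [7] showed that efficient kernel methods can gain at most polylogarithmic factors. The lower bounds of Diakonikolas, Kane and Manurangsi [8, 9] require the hypothesis to be a linear threshold function. Daniely's conditional lower bound [6] allows arbitrary hypotheses and is superpolynomial, but it rules out only subpolynomial ratios between error and noise rate. Our lower bounds are polynomial in $n$. In exchange, they allow arbitrary hypotheses and begin at the exact point where the algorithms stop.

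## 2 Boosting up to the Threshold

### 2.1 Preliminaries

Let $H$ be a finite class of $[-1,1]$-valued functions which is closed under negation. Let $\mathcal P$ be a distribution over labeled examples $\langle x,y\rangle$, each of which is secretly marked *clean* or *dirty*. In applications $\mathcal P$ will be either the uniform distribution on a sample or the noisy distribution itself.

Fix $0<\gamma\le1$ and $\Lambda\ge1$. A function $F\in\Lambda\cdot\mathrm{conv}(H)$ is a *$\gamma$-witness* if $yF(x)\ge\gamma$ on clean examples and $yF(x)\ge-1$ on dirty examples.

Let $\theta=\gamma/(1+\gamma)$. We weight an example of margin $s$ by

$$M(s)=\max\Big\{0,\ \min\Big\{2,\ 1-s,\ \frac{\gamma-s}{\gamma^2}\Big\}\Big\}.$$

This function is nonincreasing and $\gamma^{-2}$-Lipschitz. It equals $1-s$ on $[-1,\theta]$ and vanishes for $s\ge\gamma$.

Our final hypothesis will be $\mathrm{sign}(f(x)-\vartheta)$, with $\vartheta$ uniform in $[-\theta,\theta]$. It errs on $\langle x,y\rangle$ with probability $\ell(yf(x))$, where

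$$\ell(s)=\max\Big\{0,\ \min\Big\{1,\ \frac12-\frac{s}{2\theta}\Big\}\Big\}.$$

### 2.2 The TiltBoost Algorithm

For $h\in H$ define

$$G_f(h)=\mathbf E_{\mathcal P}\big[M(yf(x))\,y\,(\Lambda h(x)-f(x))\big].$$

The algorithm is given in Figure 1.

> **Input:** parameters $\gamma$, $\Lambda$ and $0<\beta\le1$
>
> 1. set $f=0$ and $\mu=\beta\gamma^2/(4\Lambda^2)$
> 2. find $h\in H$ maximizing $\hat G(h)$, where $\hat G$ is within $\beta$ of $G_f$ on all of $H$
> 3. if $\hat G(h)>2\beta$, set $f=(1-\mu)f+\mu\Lambda h$ and go to line 2
> 4. draw $\vartheta$ uniformly from $[-\theta,\theta]$ and return $\mathrm{sign}(f(x)-\vartheta)$

**Fig. 1.** The `TiltBoost` algorithm.

On a sample we take $\hat G=G_f$. Line 2 is then one call to a weak learner which returns the best hypothesis under the weights $M(y_jf(x^j))$. The slack in line 2 is needed only for statistical queries.

### 2.3 Proof of Correctness

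The weight function was chosen to satisfy two inequalities, one for clean examples and one for dirty examples.

**Lemma 1.** *For every real $s$ we have $M(s)(\gamma-s)\ge2\gamma\ell(s)$ and $M(s)(1+s)\le1$.*

*Proof.* If $s\ge\theta$ then $\ell(s)=0$ and $M(s)(\gamma-s)\ge0$. If $-1\le s\le\theta$ then

$$M(s)(\gamma-s)=\gamma-(1+\gamma)s+s^2\ge\gamma(1-s/\theta)\ge2\gamma\ell(s).$$

If $s<-1$ then $M(s)(\gamma-s)\ge2\gamma$. This proves the first inequality. The product $M(s)(1+s)$ is at most $1-s^2$ when $|s|\le1$, and at most 0 otherwise. □

**Theorem 1.** `TiltBoost` *halts after at most $8\Lambda^2/(\beta^2\gamma)$ updates, with $f\in\Lambda\cdot\mathrm{conv}(H)$. If a $\gamma$-witness exists, then*

$$\mathbf E_{\mathcal P}\big[\ell(yf(x))\cdot\mathbf 1_{\rm clean}\big]\le\frac{\Pr_{\mathcal P}[\text{dirty}]+3\beta}{2\gamma}.$$

*Proof.* The function $f$ always lies in $\Lambda\cdot\mathrm{conv}(H)$, so $|\Lambda h-f|\le2\Lambda$. Let $\psi(s)=\int_s^\infty M$ and $\Phi(f)=\mathbf E\,\psi(yf(x))$. Then $\Phi\ge0$ and $\Phi(0)\le\gamma$. An update occurs only if $G_f(h)>\beta$. Since $M$ is $\gamma^{-2}$-Lipschitz, the update lowers $\Phi$ by at least

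$$\mu\beta-\frac{\mu^2(2\Lambda)^2}{2\gamma^2}=\frac{\beta^2\gamma^2}{8\Lambda^2}.$$

This bounds the number of updates.

At termination $G_f(h)\le3\beta$ for every $h\in H$. Averaging over the representation of the witness $F$ gives

$$\mathbf E\big[M(yf(x))\,(yF(x)-yf(x))\big]\le3\beta.$$

By Lemma 1, the expression in brackets is at least $2\gamma\ell(yf(x))$ on clean examples and at least $-1$ on dirty ones. □

### 2.4 Comparison with Other Boosting Algorithms

`TiltBoost` is the Frank–Wolfe method [13] applied to a slightly tilted hinge loss. As in `SmoothBoost`, the weights are capped.

Hinge loss minimization, like the agnostic boosters of Feldman [11] and of Kalai and Kanade [14], controls the error on the noisy distribution. This gives the bound of Theorem 1 with an extra factor $1+\gamma$, and the purpose of the tilt is to remove that factor.

For a witness which is itself a Boolean member of $H$, so that $\gamma=1$, the factor was removed by Blanc [3]. He obtained the optimal error $\rho/2$ for randomized hypotheses, a problem going back to Cesa-Bianchi et al. [5]. His algorithm also applies a link function to a convex combination of base hypotheses, and Theorem 1 can be viewed as an extension of his bound to all margins.

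## 3 Learning Linear Threshold Functions with Malicious Noise

### 3.1 The Learning Model

We fix $0<\xi<1$ and $0<\eta\le\frac12$ and let $n$ grow. The target is $\mathrm{sign}(u\cdot x)$, where $\|u\|_1\le1$. The distribution $\mathcal D$ is supported on points $x\in[-1,1]^n$ with $|u\cdot x|\ge\xi$.

Each example is, with probability $1-\eta$, a correctly labeled draw from $\mathcal D$. Otherwise it is any element of $[-1,1]^n\times\{-1,1\}$ chosen by the adversary. This is the model of [19] with $p=\infty$.

The *error* of a learning algorithm is the probability that its hypothesis misclassifies a fresh draw from $\mathcal D$, for the worst choice of $u$, $\mathcal D$ and the adversary. The probability includes the sample and the algorithm's coins. Our upper and lower bounds both refer to this expected error.

### 3.2 Amplifying the Margin

Following [2], we enlarge the margin by applying a polynomial to $u\cdot x$. The quantity $\xi_t$ in (1) is the largest margin obtainable with degree $t$.

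**Lemma 2.** *We have $\xi_1=\xi$ and $\xi_{2j}=\xi_{2j-1}$. Moreover*

$$\xi_3=\frac{3\sqrt3}{2}\cdot\frac{\xi(1+\xi)}{(1+\xi+\xi^2)^{3/2}}>\xi,\qquad \xi_t=\Theta(\min\{1,t\xi\}).$$

*Proof.* The first two statements are immediate.

For degree 3, let $a=1+\xi+\xi^2$ and $s_0=\sqrt{a/3}\in(\xi,1)$. Put $\varphi(s)=\frac{3\sqrt3}{2}a^{-3/2}s(a-s^2)$. On $[0,1]$ this polynomial is nonnegative and concave, with maximum $\varphi(s_0)=1$. Both $\varphi(\xi)$ and $\varphi(1)$ equal the stated value. Strict concavity gives $\varphi(\xi)>\xi/s_0>\xi$.

To see that $\varphi$ is optimal, note that for any odd cubic $\chi$ the ratio $\chi(s)/s$ is affine in $s^2$. Hence $\chi(s_0)=b\chi(\xi)+b'\chi(1)$, where $b,b'>0$ do not depend on $\chi$. If $|\chi|\le1$, then its minimum on $[\xi,1]$ is at most $1/(b+b')$, and $\varphi$ attains this value.

For general $t$, Bernstein's inequality gives $\xi_t\le t\arcsin\xi$. For the lower bound, let $r$ be the largest odd integer with $2r-1\le t$, and let $T_r$ be the Chebyshev polynomial. Take

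$$\varphi(s)=\frac1{2r}\int_0^s\big(T_r(v)/v\big)^2\,dv.$$

For $0\le v\le1$ we have $|T_r(v)|=|\sin(r\arcsin v)|\le\min\{1,rv\}$, so $|\varphi|\le1$. For $v\le1/r$ we have $|T_r(v)|\ge2rv/\pi$. As $\varphi$ is increasing, it follows that $\xi_t\ge\frac2{\pi^2}\min\{1,r\xi\}$. □

### 3.3 Putting it All Together

Let $H_t$ consist of the monomials of odd degree at most $t$ and their negations. For $t=1$, finding the best member of $H_t$ is the $p=\infty$ case of the weak learner `WLA` of [19].

Let $\varphi$ attain the maximum in (1), and let $\Lambda\ge1$ bound the sum of the absolute values of its coefficients. Each odd power $(u\cdot x)^j$ with $j\le t$ lies in $\mathrm{conv}(H_t)$. Thus $\varphi(u\cdot x)$ is a $\xi_t$-witness.

**Theorem 2.** *Fix $t$ and $0<\alpha<1$. There is a learning algorithm with error at most $e_t+\alpha$ which uses $O(\Lambda^2t\log n/(\alpha\xi_t)^2)$ examples and $O(\Lambda^2/(\alpha^2\xi_t^3))$ calls to the weak learner for $H_t$. For fixed parameters it runs in time $O(n^t\log n)$. When $t=1$ its hypothesis is a linear threshold function with a constant term.*

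*Proof.* If $e_t=\frac12$, output a random constant. Otherwise run `TiltBoost` on $m$ examples with $\gamma=\xi_t$ and $\beta=\alpha\gamma/6$.

Let $m_C$ be the number of clean examples, and let $L(f)=\mathbf E\,\ell(yf(x))$ for a fresh clean example. Define

$$\Delta=\sup_{g\in\Lambda\cdot\mathrm{conv}(H_t)}\Big(m_CL(g)-\sum_{j\text{ clean}}\ell(y_jg(x^j))\Big).$$

Given their positions in the sample, the clean examples are independent draws from $\mathcal D$. The function $\ell$ is $(1/\gamma)$-Lipschitz. Symmetrization, contraction and Massart's lemma [20, Chapter 26] therefore give

$$\mathbf E\Delta\le(2\Lambda/\gamma)\sqrt{2m\ln|H_t|}.$$

By Theorem 1 we have $\mathbf E[m_CL(f)]\le(\eta+3\beta)m/(2\gamma)+\mathbf E\Delta$. We also have $\mathbf E|m_C-(1-\eta)m|\le\sqrt m/2$ and $0\le L\le1$. Dividing by $(1-\eta)m\ge m/2$, we get

$$\mathbf E\,L(f)\le\frac{\rho}{2\gamma}+\frac\alpha2+\frac{4\Lambda}{\gamma}\sqrt{\frac{2\ln|H_t|}{m}}+\frac1{\sqrt m}.$$

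Since $|H_t|\le2(n+1)^t$, the stated sample size makes the last two terms sum to at most $\alpha/2$. □

The same proof applies to any finite class of $[-1,1]$-valued functions which contains $H_t$ and is closed under negation. On Boolean attributes, the decision trees of depth $t$ form such a class.

## 4 `TiltBoost` is Optimally Noise Tolerant

### 4.1 Hard Distributions

A *gadget* is a distribution $P$ on $\{-1,1\}^k$ together with a probability vector $v\in\Re^k$. We think of $z_i$ as recording whether the $i$th relevant attribute agrees with the label. Let $\eta_0=\Pr_P[v\cdot z<\xi]$. The *odds* of the gadget are $\rho_0=\eta_0/(1-\eta_0)$. All of our gadgets have $0<\eta_0<1$.

A gadget defines a learning problem as follows. Place the weights $v$ on $k$ secret attributes to obtain $u$. There are two kinds of examples.

- A *hard* example is $\langle yz,y\rangle$. Here $y$ is a uniform sign independent of $z$, and the secret coordinates of $z$ have distribution $P$. The other coordinates are specified in each application. The example is dirty if $u\cdot z<\xi$ and clean otherwise.
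- The *easy* example is $\langle(1,\dots,1),1\rangle$, which is clean.

Each example is hard with probability $\min\{1,\eta/\eta_0\}$ and easy otherwise. Let $\mathcal D$ be the distribution conditioned on being clean. Dirty examples have probability at most $\eta$, so a malicious adversary can produce this mixture, using any spare turns to imitate $\mathcal D$. A direct calculation gives

$$\Pr_{\mathcal D}[\text{hard}]=\min\{1,\rho/\rho_0\}.\tag{2}$$

Our first gadget comes from the standard duality between polynomials and moments.

**Lemma 3.** *For every $t$ and $\delta>0$ there is a gadget with odds at most $\xi_t+\delta$ such that $\mathbf E_P\prod_{i\in S}z_i=0$ whenever $|S|$ is odd and at most $t$.*

*Proof.* Polynomials of degree $t$ bounded by 1 on $[-1,1]$ are uniformly Lipschitz. We can therefore choose $\xi'\in(\xi,1)$ for which the corresponding quantity in (1) satisfies $\xi'_t\le\xi_t+\delta/2$.

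Let $\mathbf m(s)$ be the vector of odd powers of $s$ up to $t$. Let $A$ be the convex hull of $\mathbf m([\xi',1])$ and $B$ the convex hull of $\mathbf m([-1,1])$. Then $B$ is the unit ball of a norm. The dual ball consists of the coefficient vectors of the polynomials allowed in (1). By the minimax theorem, the least norm of a point of $A$ is $\xi'_t$. Since $B$ is symmetric, there are distributions $\nu$ on $[\xi',1]$ and $\nu'$ on $[-1,1]$ with

$$\mathbf E_\nu\mathbf m+\xi'_t\,\mathbf E_{\nu'}\mathbf m=0.$$

Draw $s$ from $(\nu+\xi'_t\nu')/(1+\xi'_t)$, and then let $z_1,\dots,z_k$ be independent signs of mean $s$. We have $\mathbf E\prod_{i\in S}z_i=\mathbf E\,s^{|S|}$, which vanishes as required.

Let $v$ be uniform. By Hoeffding's inequality,

$$1-\eta_0\ge\frac{1-e^{-k(\xi'-\xi)^2/2}}{1+\xi'_t}.$$

For large $k$ the odds are thus at most $\xi_t+\delta$. □

### 4.2 The Lower Bound

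Let $H$ be any finite ordered class of hypotheses, each reading at most $t$ attributes. Given real weights $c_1,\dots,c_m$, the *exact weak learner* returns the first $h\in H$ which maximizes $\sum_jc_jh(x^j)$.

A *booster* sees the labels of a sample of any size, and calls the weak learner adaptively with weights of its choice. Each call reveals $h$, together with the values on the whole sample of the attributes which $h$ reads. The final hypothesis may be any function of the revealed attributes. We impose no smoothness condition and no limit on computation.

**Theorem 3.** *For every $t$ and $\alpha>0$ there is a $c>0$ with the following property. For all large $n$ and every such class $H$, a booster which makes at most $cn$ calls has error at least $e_t-\alpha$.*

*Proof.* Take the gadget of Lemma 3. Let $P^*$ be the distribution of a draw from $P$ multiplied by a uniform sign. Any $t$ coordinates have the same distribution under $P$ and $P^*$. Indeed, even products are unaffected by the sign, and odd products have mean zero in both cases.

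Form $N=\lfloor n/k\rfloor$ blocks of $k$ attributes. The secret attributes make up a uniformly random block $b$. In hard examples the other blocks of $z$ are independent draws from $P^*$, and any leftover coordinates are zero. Suppose that the booster makes $Q$ calls.

We first bound the probability that it ever reads block $b$. For nonempty $S\subseteq\{1,\dots,k\}$ with $|S|\le t$, let $E_S$ be the event that the first returned hypothesis to read block $b$ reads exactly the positions $S$ of that block.

Fix $S$ and construct a second sample. In each hard example, redraw the positions of block $b$ outside $S$, using $P^*$ conditioned on the positions in $S$. Every block now has distribution $P^*$, so the second sample is independent of $b$. A run on it reads at most $tQ$ blocks, and hence reads block $b$ with probability at most $tQ/N$.

Run the booster on both samples with the same coins. We claim that if $E_S$ occurs at call $r$ of the first run, then the second run reads block $b$ within $r$ calls.

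Suppose not. Before call $r$, each run receives the first maximizer among the hypotheses which avoid block $b$. These hypotheses take the same values on both samples. By induction the two runs receive the same answers, and so they submit the same weights at call $r$. The hypothesis returned to the first run at that call reads only the positions $S$ of block $b$, so it has the same score on both samples. It is preferred to every hypothesis which avoids block $b$. The second run therefore also receives a hypothesis which reads block $b$, a contradiction.

Thus $\Pr[E_S]\le tQ/N$. Summing over $S$, the booster reads block $b$ with probability at most $2^ktQ/N$.

In a fresh clean hard example the label is uniform. It is also independent of the attributes outside block $b$, because $P^*$ is symmetric. A hypothesis which ignores block $b$ therefore errs on such an example with probability $\frac12$. By (2), the error averaged over $b$ is at least

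$$\Big(1-\frac{2^ktQ}{N}\Big)\cdot\frac12\min\Big\{1,\frac{\rho}{\xi_t+\delta}\Big\}.$$

Choose $\delta$ small, which fixes $k$, and then choose $c$ small. □

## 5 Comparison with Other Algorithms

### 5.1 Statistical Query Algorithms

A statistical query algorithm [16] submits functions $g(x,y)\in[-1,1]$ and receives their expectations to within a tolerance $\tau$. Here the expectations are taken under the noisy distribution, with dirty examples drawn from a fixed distribution chosen by the adversary. Queries and the final hypothesis may read all $n$ attributes.

`TiltBoost` can be run in this model with $|H_t|$ queries of tolerance $\beta/(4\Lambda)$ per stage. By Theorem 1, error $e_t+\alpha$ is achievable at cost $O(n^t)$. This gives the upper bounds in the table of Section 1.2, and the next theorem gives the lower bounds.

**Theorem 4.** *Fix $\alpha>0$. For statistical query algorithms the following hold.*

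1. *Error at most $e_1-\alpha$ requires cost $\Omega(n^2)$.*
2. *If $1/\xi$ is an odd integer, error at most $e_1-\alpha$ requires cost $\Omega(n^3)$. For every $\xi$, error at most $(1-2\xi)e_1-\alpha$ requires cost $\Omega(n^3)$.*
3. *For every $\delta>0$ there is a $\xi_0(\delta)>0$ such that, for $\xi<\xi_0$, error at most $(1-\delta)e_3-\alpha$ requires cost $\Omega(n^4)$.*

Whenever $\rho<\xi_3$ we have $e_3<e_1$, so the exponent 3 in the first statement of part 2 is exact.

Call a gadget *$j$-wise uniform* if any $j$ of its coordinates are independent uniform signs. The proof uses two lemmas. The first is a Fourier argument of the kind used for parities [4] and for planted constraint satisfaction problems [12].

**Lemma 4.** *Suppose there is an $(r-1)$-wise uniform gadget on $k$ bits with odds $\rho_0$, and let $N=\lfloor n/k\rfloor$. Then every algorithm making $Q$ queries of tolerance $\tau$ has error at least*

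$$\frac12\min\Big\{1,\frac\rho{\rho_0}\Big\}-\sqrt{\frac{2^k}{N}}-\frac{2^kQ}{\tau^2N^r}.$$

*Proof.* Form $k$ groups of $N$ attributes. Choose the secret tuple $I$ by taking one uniformly random attribute from each group. In hard examples, the other coordinates of $z$ in these groups are uniform signs, and leftover coordinates are zero. The *null distribution* is the same mixture of hard and easy examples, but with the secret coordinates uniform as well. It does not depend on $I$.

Let $g:\{-1,1\}^{kN}\to[-1,1]$. Let $\Delta_I$ be its expectation with the gadget planted at $I$, minus its expectation under the uniform distribution. Writing $I_S$ for the secret attributes in the groups indexed by $S$, we have

$$\Delta_I=\sum_{|S|\ge r}\Big(\mathbf E_P\prod_{i\in S}z_i\Big)\,\hat g(I_S).$$

A given set of attributes can equal $I_S$ for at most one $S$, and then does so with probability $N^{-|S|}$. The Cauchy–Schwarz inequality and Parseval's identity give

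$$\mathbf E_I\,\Delta_I^2\le2^k\sum_{|S|\ge r}\mathbf E_I\,\hat g(I_S)^2\le2^kN^{-r}.\tag{3}$$

Let the oracle return the null expectation whenever that is a legal answer. Fix the algorithm's coins. Consider the run in which every query receives its null expectation, and let $h_0$ be the resulting hypothesis. For each query $g$ of this run, apply (3) to the function $z\mapsto\mathbf E_y\,g(yz,y)$. By Markov's inequality and a union bound, the actual run differs from this one with probability at most $2^kQ/(\tau^2N^r)$.

Now let $\bar h(z)=(h_0(z)-h_0(-z))/2$, which has mean zero under the uniform distribution. The error of $h_0$ on clean hard examples is $\frac12-\frac12\mathbf E[\bar h(z)\mid\text{clean}]$. Inequality (3) with $r=1$ holds for every distribution on $k$ bits, and we apply it to $P$ conditioned on $v\cdot z\ge\xi$. Averaged over $I$, the error on clean hard examples is then at least $\frac12-\sqrt{2^k/N}$. The lemma follows from (2). □

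**Lemma 5.** *For every $0<\delta<1$ and all sufficiently small $\xi$, there is a 3-wise uniform gadget with odds at most $(\frac{3\sqrt3}{2}+\delta)\xi$.*

We defer the construction to Appendix A.

**Proof of Theorem 4:** For part 1, the gadget of Lemma 3 with $t=1$ is 1-wise uniform, and its odds can be made at most $\xi+\delta$ for any $\delta>0$. Apply Lemma 4 with $r=2$.

For part 2, let $k$ be the largest odd integer with $k\le1/\xi$, and let $v$ be uniform. We use a well-known distribution; see [1] for majorities under limited independence. With probability $1/(k+1)$ all coordinates are $-1$. Otherwise $z$ is uniform among the strings whose sum is 1.

The sum of the coordinates has mean 0 and second moment $(k^2+k)/(k+1)=k$. By symmetry among the coordinates, the gadget is 2-wise uniform. Its odds are $1/k$. We have $k\ge(1-2\xi)/\xi$, and $k=1/\xi$ when $1/\xi$ is an odd integer. Apply Lemma 4 with $r=3$.

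For part 3, Lemma 2 shows that $\xi_3/\xi\to3\sqrt3/2$ as $\xi\to0$. Apply Lemma 4 with $r=4$ to the gadget of Lemma 5. □

### 5.2 Algorithms Running in Nearly Linear Time

The exponents in Theorem 4 are specific to statistical queries, since hashing and fast matrix multiplication can find correlated attributes without testing every tuple. We now give evidence that the location of the first threshold is not specific to that model.

In the *light bulb problem* [22] with parameter $0<\sigma<\frac12$, there are two groups of $N$ bulbs. In each round every bulb shows a uniform random bit. The bits are independent, except that one hidden pair, with a bulb in each group, disagrees with probability only $\sigma$. The task is to find this pair.

Known algorithms achieve the exponents $1/(1-\sigma)$ [10] and $2\omega/3$ [15], where $\omega$ is the exponent of matrix multiplication. To our knowledge, time $N^{1+o(1)}$ has not been achieved for any fixed $\sigma>0$.

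**Theorem 5.** *Let $\xi=1/q$ for an integer $q\ge2$, and fix $\alpha>0$. Suppose that a learning algorithm has error at most $e_1-\alpha$ for all large $n$. Let $T(n)$ bound its running time, including reading its examples and evaluating its hypothesis once. Then for some fixed $\sigma>0$, the light bulb problem can be solved with probability $2/3$ in time $O((T(2N)+N)\log N)$.*

*Proof.* Constants in this proof may depend on $q$, $\eta$ and $\alpha$. Let $(i,j)$ be the hidden pair, with $i$ in the first group.

We first turn $L$ rounds into one symbol in $\{0,\dots,q\}$ for each bulb. Read the bulb's $L$ bits as an integer. If it is less than $(q+1)\lfloor2^L/(q+1)\rfloor$, reduce it modulo $q+1$. Otherwise use a fresh random symbol. The symbols $a_1,\dots,a_{2N}$ are uniform, and they are independent apart from the hidden pair, which satisfies

$$\Pr[a_i\ne a_j]\le\zeta:=L\sigma+(q+1)2^{-L}.$$

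We can make $\zeta$ arbitrarily small by choosing $L$ large and then $\sigma$ small.

For a bulb $l$ in the first group, put $z_l=2a_l/q-1$. In the second group use the same formula with $a_l$ replaced by $-a_l\bmod(q+1)$. A hard example is $\langle yz,y\rangle$ with $y$ a uniform sign.

Let $u$ have weight $\frac12$ on each of $i$ and $j$. Call a hard example clean if $a_i=a_j\ne0$, in which case $u\cdot z=1/q$. A hard example is dirty with probability at most $\eta_1=1/(q+1)+\zeta$.

Give the learner a hard example with probability $\min\{1,\eta/\eta_1\}$ and the easy example otherwise. This is a legal noisy distribution, and producing it does not require knowing $i$ or $j$. As in (2), for small $\zeta$ the hard examples have probability at least $2e_1-\alpha$ under $\mathcal D$.

Let $h$ be the learner's hypothesis. Its correlation with the label on clean hard examples has expectation at least $\alpha$. With probability at least $\alpha/2$, this correlation is at least $c=\alpha/2$. Assume that this happens.

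It remains to extract the pair from $h$. For any vector $a$ of symbols put $\bar h(a)=(h(z)-h(-z))/2$. Under independent uniform symbols, define

$$W(s,s')=\mathbf E[\bar h\mid a_i=s,\ a_j=s'].$$

The correlation above is an average of values $W(s,s)$, so $W(s,s)\ge c$ for some $s$. The function $W$ has mean zero by symmetry, so $W(s_1,s_2)\le0$ for some $s_1,s_2$. Hence

$$W(s,s)-W(s_1,s)\ge c/2\qquad\text{or}\qquad W(s_1,s)-W(s_1,s_2)\ge c/2.$$

We treat the first case. The second is handled by exchanging the groups, and the algorithm tries both.

Fix the symbols of the second group at random. For a bulb $l$ in the first group, define its *spread* to be the largest difference between two values of $\mathbf E[\bar h\mid a_l]$ under this restriction. With probability $1/(q+1)$ we have fixed $a_j=s$. Given this, the spread of $i$ has mean at least $c/2$ and is at most 2. It is therefore at least $c/4$ with conditional probability at least $c/8$.

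The centered functions $\mathbf E[\bar h\mid a_l]$ are orthogonal, so their variances sum to at most 1. Thus only $O(1)$ bulbs have spread at least $c/8$. With $O(\log N)$ evaluations of $h$ on inputs that we generate ourselves, we can estimate every spread to within $c/16$ with high probability.

List the bulbs whose estimate is at least $3c/16$. With constant probability the list has size $O(1)$ and contains $i$. Comparing each listed bulb with all the others over $O(\log N)$ new rounds then finds and verifies the hidden pair. A constant number of repetitions raises the success probability to $2/3$. □

## 6 Conclusions and Further Work

We have determined the malicious noise tolerance of boosting for every number of attributes that a weak hypothesis may read. The first threshold also holds for all statistical query algorithms, and the second does so asymptotically.

We do not know what happens for statistical query algorithms at cost $n^4$ and beyond. Our gadgets rely on rare examples on which $|u\cdot x|$ is large, and fourth moments expose such examples when the irrelevant attributes are independent. Is there a fixed $c$ for which cost $n^c$ tolerates an arbitrarily large multiple of $\epsilon\xi$ as $\xi\to0$? It would also be interesting to determine the running time needed to pass the first threshold, for which Theorem 5 gives only a conditional superlinear bound.

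## A Proof of Lemma 5

The extremal cubic of Lemma 2 suggests that $v\cdot z$ should usually equal $\xi$, and should occasionally equal $-1/\sqrt3$ or 1. We realize these values approximately, using two groups of bits with slightly different weights. We then correct the moments exactly.

Let $\kappa=\delta/7$ and $s_0=1/\sqrt3$. Define

$$V=\frac{1-\kappa/2}{2},\qquad A=\frac{V}{s_0^2+s_0^3},\qquad B=As_0^3,\qquad g=As_0-B=\frac{2A}{3\sqrt3}.$$

Since $V\ge\frac14$, we have $g>\frac16$. All asymptotic notation below refers to $\xi\to0$ with $\delta$ fixed.

Let $K$ be a multiple of 4 nearest to $g/\xi$, and let $L=\lceil K^{1/4}\rceil$. The gadget has two groups of $K$ bits. If $S_1$ and $S_2$ are the sums of the two groups, the weights are given by

$$v\cdot z=\frac{LS_1+(L+1)S_2}{(2L+1)K}.$$

We will specify a distribution for $S=(S_1,S_2)$ on pairs of even integers in $[-K,K]$. Given $S$, the bits are uniform subject to having these sums.

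Given $S$, the expectation of a product of at most three distinct bits is a polynomial in $S$ of degree at most 3. It therefore suffices that $s=S/K$ have the same moments up to degree 3 as it has for uniform bits.

Let $\mathbf m(s)\in\Re^9$ list the monomials in $s_1,s_2$ of degrees 1 to 3. We need

$$K\,\mathbf E\,\mathbf m(s)=\mathbf m^*,\tag{4}$$

where $\mathbf m^*$ has entry 1 at $s_1^2$ and at $s_2^2$, and 0 elsewhere. The distribution of $S$ has three parts.

*The main part* has probability $1-(A+B+\kappa)/K$. Let $J$ be the least integer with $2J\ge(2L+1)K\xi$. On the line $LS_1+(L+1)S_2=2J$ we have $v\cdot z\ge\xi$. Since $L$ and $L+1$ are coprime, the points of this line with even coordinates form a progression with step $2(L+1,-L)$.

The line meets the diagonal at $(g',g')$, where $g'=2J/(2L+1)=g+o(1)$. Choose uniformly one of the two points

$$(g',g')\pm\sqrt{VK}\,(1+1/L,\,-1),$$

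both of which lie on the line. Round it randomly to a neighboring point of the progression, preserving its mean. Then $\mathbf ES=(g',g')$ and $S=\pm\sqrt{VK}(1,-1)+O(K^{1/4})$. In particular $S$ lies in $[-K,K]^2$ for small $\xi$.

*The tail* puts probability $B/K$ on $s=(1,1)$ and probability $A/K$ on $s=(-s_0',-s_0')$. Here $Ks_0'$ is an even integer nearest to $Ks_0$.

We have $-As_0+B=-g$, $As_0^2+B=V$ and $-As_0^3+B=0$. Up to $o(1)$, the two parts thus contribute the following amounts to the left side of (4).

| | $s_1,\ s_2$ | $s_1^2,\ s_2^2$ | $s_1s_2$ | degree 3 |
|---|---|---|---|---|
| main part | $g$ | $V$ | $-V$ | $0$ |
| tail | $-g$ | $V$ | $V$ | $0$ |

Their total is $(1-\kappa/2)\mathbf m^*+o(1)$.

*The correction* has probability $\kappa/K$. It is a distribution $R$ for $s$ on the grid $\{0,\pm\frac12,\pm1\}^2$, whose points are allowed because 4 divides $K$. Equation (4) holds exactly if $\mathbf E_R\,\mathbf m$ equals a certain vector of the form $\mathbf m^*/2+o(1)$.

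The uniform distribution on the grid has moment vector $\mathbf m^*/2$. No nonzero polynomial of degree at most 3 vanishes on a $5\times5$ grid, so the 25 points $\mathbf m(s)$ affinely span $\Re^9$. Their average $\mathbf m^*/2$ is therefore an interior point of their convex hull. The required $R$ thus exists for all sufficiently small $\xi$, and the gadget is 3-wise uniform.

Finally, $v\cdot z<\xi$ can occur only in the correction or at the negative point of the tail. The odds are therefore at most

$$(1+o(1))\frac{A+\kappa}{K}=\Big(\frac{3\sqrt3}{2}+\frac\kappa g+o(1)\Big)\xi.$$

Since $\kappa/g<6\delta/7$, this is at most $(\frac{3\sqrt3}{2}+\delta)\xi$ for small $\xi$. (Lemma 5) ■
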